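# Opacity Enforcement with a Priori Unknown Supervisors: A Short Proof via Regular Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the synthesis of opacity-enforcing supervisors for finite-state discrete-event systems when the intruder does not know the control policy but overhears the decisions issued online. Cui, Ma, Giua and Yin gave a doubly exponential algorithm for this problem that allows arbitrary event sets. We give a simpler proof that it is sound and complete. Once decisions are written into the strings, a single formula describes the histories that a supervisor must avoid. The formula does not mention the supervisor and defines a regular language, so synthesis is a safety game on any deterministic automaton for it. The proof covers both observation-triggered and decision-triggered issuance. In the first case, their algorithm needs the intruder model that their estimator implements, in which any event may or may not trigger a decision. If the intruder assumes that the supervisor has a fixed observable event set, as their definition literally says, a three-state example shows that the algorithm is unsound. Our argument solves this version as well, in time doubly exponential in the number of states and triply exponential in the number of events.

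**Index Terms:** Discrete-event systems, supervisory control, opacity, regular languages, safety games.

## I. Introduction

### A. Motivations

A controller that protects a secret can also betray it, since its commands may travel over a channel that others can read. Opacity makes this concern precise for discrete-event systems: a passive intruder should never be certain that the current state is secret. See [2] for a recent overview.

Cui, Ma, Giua and Yin [1] studied how to enforce opacity when the supervisor's policy is private but its decisions are overheard. Their main result, [1, Theorem 2], states that a synthesis algorithm over a finite space of information states is sound and complete. It assumes no relation between the controllable events, the events the supervisor sees, and the events the intruder sees. We show that this result has a short language-theoretic proof.

### B. Status of the Problem and Related Techniques

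**Fully Unknown and A Priori Known Supervisors.** If the intruder ignores the supervisor, the revealing strings form a fixed language. Tong et al. [3] solve the resulting safety problem for arbitrary event sets. If the intruder knows the policy, the revealing strings change with the supervisor, and the solutions in [4], [5], [6] need additional assumptions.

**A Priori Unknown Supervisors.** The only proof we know for this setting is the one in [1]. It follows the closed loop of a given supervisor three times. An induction with three cases identifies the intruder's estimate. An induction with two cases identifies what the supervisor knows about that estimate. For completeness, an auxiliary structure is built from an arbitrary solution, and its transitions are recomputed in two more cases.

**Techniques We Borrow.** Describing revealing strings by a projection and its inverse is standard; see, e.g., [4], [5]. Commands are treated as observable letters by Lin et al. [7], and by Tai et al. [8] in a heuristic for opacity enforcement. Eliminating hidden information before solving a game is classical [9], [10], as is the fact that a pruned safety game contains all winning strategies [11]. It is also known that knowledge can be computed in advance when it does not depend on the strategy being synthesized. This principle underlies fully uniform strategies [12] and the uninformed semantics of [13]. We use these ideas, but no theorem from these works.

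### C. Our Results and Contributions

Our contribution is an encoding. We use one language $R$ of plant strings annotated with arbitrary decisions at arbitrary times, together with its two views, $\pi_o$ for the supervisor and $\pi_a$ for the intruder. Every closed loop is then an inverse image under $\pi_o$. As a result, a supervisor enforces opacity exactly when its histories avoid

$$\pi_o\big(R\setminus \pi_a^{-1}(\pi_a(N))\big),$$

where $N$ consists of the annotated strings that the intruder considers possible and that end outside the secret. This has the following consequences.

- Sound and complete synthesis for arbitrary event sets follows from one set identity and one pruning argument (Proposition 1 and Lemma 1). No recursion for estimates and no auxiliary structure is needed.
- The algorithm of [1] is a special case. To see this, we check once, with no supervisor involved, that its information states recognize the forbidden histories (Proposition 2). This proves [1, Theorem 2], with the same complexity, for the intruder model that the estimator of [1] implements.
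- This qualification is necessary. Under the literal wording of [1, Definition 2], that theorem is false (Example 1). Our proof gives a correct algorithm for the literal wording too, with a bound that is triply exponential in the number of events.
- The same language handles decision-triggered issuance, for which [1] outlines the changes without a full proof. There the result holds under the literal definition.

The only external facts used are the textbook closure properties of regular languages.

### D. Organization

Sections II and III fix the notation and the problem. Section IV introduces the language of revealing histories, and Section V proves the main theorem. Section VI treats decision-triggered issuance, and Section VII gives closing remarks.

## II. Preliminaries

### A. System Model

The plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function and generated language $\mathcal L(G)$. We write $\delta(s)$ for $\delta(x_0,s)$, $\epsilon$ for the empty string, and $A^\epsilon$ for $A\cup\{\epsilon\}$. Undefined values of partial functions are omitted from sets.

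Regular languages are effectively closed under Boolean operations, morphisms and inverse morphisms. Moreover, the subset construction turns any finite automaton into an equivalent complete deterministic one [14, Chapters 2–3].

### B. Supervisory Control Theory

Let $\Sigma_o,\Sigma_c\subseteq\Sigma$ be the sets of events that the supervisor observes and controls. The projection $P_o$ erases the events outside $\Sigma_o$. The set of decisions is $\Gamma=\{\gamma\subseteq\Sigma:\Sigma\setminus\Sigma_c\subseteq\gamma\}$.

A supervisor is any map $S:\Sigma_o^*\to\Gamma$, with no bound on its memory. The closed-loop language $\mathcal L(S/G)$ consists of the strings $\sigma_1\cdots\sigma_n\in\mathcal L(G)$ such that $\sigma_i\in S(P_o(\sigma_1\cdots\sigma_{i-1}))$ for all $i$. Values of $S$ at observations that cannot occur have no effect.

### C. Passive Intruders

Let $X_S\subseteq X$ be the set of secret states. Let $\Sigma_a\subseteq\Sigma$ be the set of events that the intruder observes, with projection $P_a$. The following operators on sets $q\subseteq X$ are needed only to state the algorithm of [1]:

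$$
\begin{aligned}
\mathrm{NX}_\sigma(q)&=\{\delta(x,\sigma):x\in q\},\\
\mathrm{UR}_\gamma(q)&=\{\delta(x,w):x\in q,\ w\in(\gamma\setminus\Sigma_a)^*\},\\
\mathrm{UR}^+_\gamma(q)&=\{\delta(x,w):x\in q,\ w\in(\gamma\setminus\Sigma_a)^*,\ w\neq\epsilon\}.
\end{aligned}
$$

## III. Opacity with A Priori Unknown Supervisors

We work under the four assumptions of [1].

- **A1:** The plant $G$ is known to the intruder.
- **A2:** Events of $\Sigma_a$ are visible to the intruder.
- **A3:** The policy $S$ is private, but each issued decision is visible to the intruder.
- **A4:** A decision is issued at the start and together with every event of $\Sigma_o$.

Let $\Delta=(\Sigma^\epsilon\times\Gamma^\epsilon)\setminus\{(\epsilon,\epsilon)\}$. A second component $\epsilon$ means that no decision is issued. The pair $(\epsilon,\epsilon)$ is read as the empty string.

**Definition 1 (Records and Views).** A *record* is a string

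$$r=(\epsilon,d_0)(\sigma_1,d_1)\cdots(\sigma_n,d_n)\in\Delta^*,\qquad n\ge 0,$$

such that $d_0\in\Gamma$, $\sigma_1\cdots\sigma_n\in\mathcal L(G)$, and each $\sigma_i$ belongs to the last decision among $d_0,\dots,d_{i-1}$. We put $\delta(r)=\delta(\sigma_1\cdots\sigma_n)$ and denote the set of records by $R$. The *views* of the supervisor and the intruder are the morphisms of $\Delta^*$ given by

$$\pi_o(e,d)=(P_o(e),d),\qquad \pi_a(e,d)=(P_a(e),d).\tag{1}$$

A string $s=\sigma_1\cdots\sigma_n\in\mathcal L(S/G)$ produces the record $r_S(s)$ with $d_0=S(\epsilon)$ and

$$d_i=\begin{cases}S(P_o(\sigma_1\cdots\sigma_i))&\text{if }\sigma_i\in\Sigma_o,\\ \epsilon&\text{otherwise.}\end{cases}\tag{2}$$

The intruder sees $\mathbb P_S(s)=\pi_a(r_S(s))$, which is the information-flow of [1]. It explains what it sees by records from a set $C\subseteq R$ of candidates.

**Definition 2 (Estimate and Opacity).** The intruder's estimate after seeing $\beta$ is

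$$\mathcal E_C(\beta)=\{\delta(r):r\in C,\ \pi_a(r)=\beta\}.\tag{3}$$

The closed loop $S/G$ is *$C$-opaque* if $\mathcal E_C(\mathbb P_S(s))\not\subseteq X_S$ for all $s\in\mathcal L(S/G)$.

**Problem 1 (Opacity Enforcement).** Find a supervisor $S$ such that $S/G$ is $C$-opaque, or report that none exists.

In [1], the intruder allows for every supervisor compatible with the information-flow. This can be understood in two ways.

- **Free timing: $C=R$.** Any occurrence of an event may or may not trigger a decision. The estimator of [1] computes exactly $\mathcal E_R$, as the proof of Proposition 2 will show.
- **Fixed alphabet: $C=R_{\rm fix}$.** Here $R_{\rm fix}$ consists of the records for which some $\Sigma'\subseteq\Sigma$ satisfies $d_i\ne\epsilon\Leftrightarrow\sigma_i\in\Sigma'$ for all $i\geq1$.

The second is the literal meaning of [1, Definition 2], which ranges over supervisors with arbitrary observable and controllable sets. Indeed, a supervisor observing $\Sigma'$ issues decisions in this pattern. If it reproduces the observed flow, those decisions lie in $\Gamma$, whatever its controllable set. Conversely, the decisions of a record in $R_{\rm fix}$ follow distinct $\Sigma'$-observations, so they extend to a supervisor.

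**Example 1 (The Two Models Differ).** Let $G$ be $0\xrightarrow{u}1\xrightarrow{u}2$, with $x_0=0$, $\Sigma=\Sigma_o=\{u\}$, $\Sigma_c=\Sigma_a=\emptyset$ and $X_S=\{1\}$. There is only one supervisor. After $\epsilon$, $u$ and $uu$, the estimator of [1], recalled in (6) below, gives $\{0,1,2\}$, $\{1,2\}$ and $\{2\}$. The algorithm of [1] therefore returns this supervisor.

After $u$, however, the intruder sees $(\epsilon,\Sigma)(\epsilon,\Sigma)$. A candidate with a fixed alphabet must observe $u$ to issue the second decision, and it would issue a third after $uu$. The literal estimate is thus $\{1\}\subseteq X_S$. Admitting decision-triggered candidates as well changes nothing, since they never repeat a decision. Hence Proposition 1 and Theorem 2 of [1] fail for $C=R_{\rm fix}$.

The argument below treats both models at once.

## IV. Revealing Histories and Their Monitors

### A. The Language of Revealing Histories

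A *history* is a string in $(\{\epsilon\}\times\Gamma)(\Sigma_o\times\Gamma^\epsilon)^*$. For a supervisor $S$ and $\alpha=\sigma_1\cdots\sigma_n\in\Sigma_o^*$, let

$$h_S(\alpha)=(\epsilon,S(\epsilon))(\sigma_1,S(\sigma_1))\cdots(\sigma_n,S(\alpha)),$$

and put $H_S=\{h_S(\alpha):\alpha\in\Sigma_o^*\}$. Define

$$N_C=\{r\in C:\delta(r)\notin X_S\},\qquad B_C=\pi_o\big(R\setminus\pi_a^{-1}(\pi_a(N_C))\big).\tag{4}$$

Thus $B_C$ collects the supervisor's views of the records for which the intruder has no non-secret explanation. It does not depend on $S$.

**Proposition 1.** *The closed loop $S/G$ is $C$-opaque if and only if $H_S\cap B_C=\emptyset$. If $C$ is given by a finite automaton, then a finite automaton for $B_C$ can be computed.*

*Proof.* The view $\pi_o$ keeps every decision. So a record $r$ has $\pi_o(r)\in H_S$ exactly when it carries the decisions of $S$ at the start and at the events of $\Sigma_o$, and no other decisions. This is rule (2). Under that rule, the conditions of Definition 1 say that the event string lies in $\mathcal L(S/G)$. Hence

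$$R\cap\pi_o^{-1}(H_S)=\{r_S(s):s\in\mathcal L(S/G)\}.\tag{5}$$

By Definition 2, opacity means that this set is contained in $\pi_a^{-1}(\pi_a(N_C))$. Equivalently, no record outside $\pi_a^{-1}(\pi_a(N_C))$ has its $\pi_o$-view in $H_S$. This says that $H_S\cap B_C=\emptyset$.

The languages $R$ and $N_R$ are recognized by automata that store the plant state and the last decision. Since $N_C=N_R\cap C$, the second claim follows from (4) by the closure properties. ∎

The proposition applies to both intruder models. In particular, $R_{\rm fix}$ is regular, because it is a finite union over $\Sigma'$ of languages obtained from $R$ by restricting the allowed letters.

**Example 2 (Revealing Histories).** Let $G$ have initial state $0$ and transitions $0\xrightarrow{u}1$ and $0\xrightarrow{v}2$. Take $\Sigma=\Sigma_o=\{u,v\}$, $\Sigma_c=\{v\}$, $\Sigma_a=\emptyset$ and $X_S=\{1\}$. A second decision tells the intruder that the plant has moved, and this reveals the secret exactly when $v$ was disabled. Thus $B_R=\{(\epsilon,\{u\})(u,\gamma):\gamma\in\Gamma\}$, and $S$ is a solution if and only if $S(\epsilon)=\Sigma$.

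**Definition 3 (Monitors).** A *monitor* for $C$ is a complete deterministic finite automaton $(Z,\Delta,g,z_0)$ whose states are labeled safe or unsafe, such that a history leads to an unsafe state if and only if it lies in $B_C$.

Any complete deterministic automaton for $B_C$ is a monitor, with its accepting states labeled unsafe.

### B. Information States as a Monitor

This subsection is not needed to solve Problem 1. Its role is to identify the particular automaton used in [1].

Let $M=\{m_0\}\cup(X\times2^X\times\Gamma)$. The estimator of [1] is the following partial transition function $f$ on $M$. First, for $\gamma\in\Gamma$,

$$f(m_0,(\epsilon,\gamma))=(x_0,\mathrm{UR}_\gamma(\{x_0\}),\gamma).$$

Second, if $\sigma\in\gamma$ and $\delta(x,\sigma)$ is defined, then $f((x,q,\gamma),(\sigma,d))=(\delta(x,\sigma),q',\gamma')$. Here $\gamma'=d$ if $d\ne\epsilon$, $\gamma'=\gamma$ otherwise, and

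$$
q'=\begin{cases}
\mathrm{UR}_{\gamma'}(\mathrm{NX}_\sigma(q))&\text{if }\sigma\in\Sigma_a,\\
\mathrm{UR}_{\gamma'}(\mathrm{UR}^+_\gamma(q))&\text{if }\sigma\notin\Sigma_a,\ d\neq\epsilon,\\
q&\text{if }\sigma\notin\Sigma_a,\ d=\epsilon.
\end{cases}\tag{6}
$$

An *information state* is a set $\imath\subseteq M$. It is unsafe if it contains a triple $(x,q,\gamma)$ with $q\subseteq X_S$. The initial information state is $\{m_0\}$, and the transitions are

$$g(\imath,b)=\{f(m,bw):m\in\imath,\ w\in U^*\},\qquad U=(\Sigma\setminus\Sigma_o)\times\{\epsilon\}.\tag{7}$$

In [1], an event outside $\Sigma_o$ is paired with the unchanged current decision instead of $\epsilon$. Up to this renaming, (6) gives the four cases of [1, Definition 4]. Likewise, for $e\in\Sigma_o^\epsilon$, the state $g(\imath,(e,\gamma))$ is the one written there as $\mathbb{UR}_\gamma(\mathbb{NX}_{(e,\gamma)}(\imath))$.

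**Proposition 2.** *The information states form a monitor for $C=R$.*

*Proof.* Let $\beta\in\pi_a(R)$, let $\gamma$ be its last decision, and put $q=\mathcal E_R(\beta)$. Since $\pi_a$ keeps every decision, $\gamma$ is the last decision of *every* record with view $\beta$. Such a record can therefore be extended by $(\tau,d)$ exactly when $\tau\in\gamma$ and the plant can execute $\tau$, whatever $d$ is. In particular, $q=\mathrm{UR}_\gamma(q)$. Cutting a record at the last letter that $\pi_a$ does not erase gives, for $(e,d)\in\Delta$ and $\gamma'$ as above,

$$\mathcal E_R\big(\beta\,(e,d)\big)=\mathrm{UR}_{\gamma'}\big(\{\delta(x,\tau):x\in q,\ \tau\in\gamma,\ P_a(\tau)=e\}\big).\tag{8}$$

The inner set is $\mathrm{NX}_e(q)$ if $e\in\gamma\cap\Sigma_a$. It is $\mathrm{UR}^+_\gamma(q)$ if $e=\epsilon$, because $q=\mathrm{UR}_\gamma(q)$. These are the first two lines of (6), and the third line concerns the letters that $\pi_a$ erases. Also, $\mathcal E_R((\epsilon,\gamma))=\mathrm{UR}_\gamma(\{x_0\})$. By induction on length, for a nonempty string $r$ the state $f(m_0,r)$ is defined exactly when $r\in R$. It then consists of $\delta(r)$, $\mathcal E_R(\pi_a(r))$ and the last decision of $r$.

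Now let $h=b_0\cdots b_n$ be a history. The records with $\pi_o$-view $h$ are the records in $b_0U^*b_1U^*\cdots b_nU^*$. So (7) gives

$$g(\{m_0\},h)=\{f(m_0,r):r\in R,\ \pi_o(r)=h\}.\tag{9}$$

This set is unsafe exactly when one of these records has $\mathcal E_R(\pi_a(r))\subseteq X_S$, that is, when $h\in B_R$. ∎

## V. Synthesis of Supervisors from Monitors

### A. Supervisor Synthesis Algorithm

We state the three steps of [1, Algorithm 1] for an arbitrary monitor $(Z,\Delta,g,z_0)$. They operate on a graph with two kinds of states.

- The *observation-states* are the elements $z\in Z$. The successors of $z$ are the pairs $(z,\sigma)$ with $\sigma\in\Sigma_o$.
- The *decision-states* are these pairs and the root $(z_0,\epsilon)$. For each $\gamma\in\Gamma$, a decision-state $(z,e)$ has an edge labeled $\gamma$ to $g(z,(e,\gamma))$.

**Step 1: Expansion.** Keep the states that can be reached from the root without entering an unsafe observation-state.

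**Step 2: Pruning.** As long as possible, delete a decision-state with no kept successor, or an observation-state with a successor that is not kept. The states left at the end *survive*.

**Step 3: Extraction.** If the root does not survive, report that no solution exists. Otherwise, choose at each surviving decision-state one edge to a survivor. Return the supervisor that follows these edges and issues their labels.

### B. Correctness of the Algorithm

For a supervisor $S$ and $\alpha\in\Sigma_o^*$, put $z_\alpha=g(z_0,h_S(\alpha))$. We say that $S$ *visits* the root, every $z_\alpha$, and every $(z_\alpha,\sigma)$ with $\sigma\in\Sigma_o$. These are the states reached from the root by following the decisions of $S$. Soundness and completeness are the two directions of one statement.

**Lemma 1 (Soundness and Completeness).** *On any monitor for $C$, the closed loop $S/G$ is $C$-opaque if and only if every state visited by $S$ survives.*

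*Proof.* By Proposition 1, $S/G$ is $C$-opaque exactly when every $z_\alpha$ is safe. Surviving observation-states are safe, which proves the "if" part.

Conversely, suppose that every $z_\alpha$ is safe. Then Step 1 keeps all visited states. Each visited decision-state has a visited successor, and all successors of a visited observation-state are visited. Hence none of the visited states can be the first among them to be deleted. ∎

**Theorem 1.** *Assume A1–A4, and let $\Sigma_o,\Sigma_c,\Sigma_a\subseteq\Sigma$ be arbitrary.*

1. *For every $C\subseteq R$ given by a finite automaton, including $R$ and $R_{\rm fix}$, a monitor can be computed. On any monitor for $C$, Steps 1–3 are sound and complete for Problem 1.*
2. *For $C=R$, Algorithm 1 of [1] is sound and complete for Problem 1.*

*Proof.* 1) Proposition 1 provides a monitor, and the steps terminate because the graph is finite. If a solution exists, the root survives by Lemma 1. Conversely, suppose that the root survives. Since no deletion rule applies any longer, the supervisor of Step 3 is well defined and visits only survivors. By Lemma 1, it is a solution.

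2) Algorithm 1 of [1] performs Steps 1–3 on the monitor of Proposition 2, except that it disregards infeasible events. An event $\sigma$ is infeasible at $\imath$ if no $(x,q,\gamma)\in\imath$ has $\sigma\in\gamma$ and $\delta(x,\sigma)$ defined. Every edge from such a pair $(\imath,\sigma)$ leads to $\emptyset$, which is safe and from which no other observation-state is reachable. So these pairs and $\emptyset$ are never deleted, and every decision taken at such a pair leads to a survivor. Disregarding them affects neither the pruning of other states nor the validity of the output. ∎

We end this section with the complexity. By (9), all triples in a reachable information state carry the same decision. For $C=R$ there are therefore at most

$$K=2^{|X|2^{|X|}+|\Sigma_c|}$$

reachable observation-states and $1+K|\Sigma_o|$ reachable decision-states. The running time is polynomial in $K$ and $|\Sigma|$, which is the doubly exponential bound of [1].

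For $C=R_{\rm fix}$, an automaton for $N_C$ guesses $\Sigma'$ and stores $(x,\Sigma',\gamma)$. Both views keep decisions, so both subset constructions in (4) reach only sets with a common $\gamma$. The first, run alongside the automaton for $R$, gives states $(x,q,\gamma)$ with $q\subseteq X\times2^\Sigma$. The second gives sets of such states. The count is thus the same, with $2^{|X|}$ replaced by $2^{|X|2^{|\Sigma|}}$. This is doubly exponential in $|X|$ and triply exponential in $|\Sigma|$.

**Remark 1 (Comparison with the A Priori Known Setting).** Identity (5) also proves the coincidence stated without formal proof in [1, Remark 1]. Let $\Sigma_o\subseteq\Sigma_a$, so that $\pi_o=\pi_o\circ\pi_a$, and let $s\in\mathcal L(S/G)$. By (5), every record with $\pi_a$-view $\mathbb P_S(s)$ equals $r_S(t)$ for some $t\in\mathcal L(S/G)$ with $P_a(t)=P_a(s)$. Conversely, every such $t$ has the same flow as $s$, by (2). Hence, for both $C=R$ and $C=R_{\rm fix}$,

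$$\mathcal E_C(\mathbb P_S(s))=\{\delta(t):t\in\mathcal L(S/G),\ P_a(t)=P_a(s)\}.$$

The right-hand side is the estimate of an intruder who knows $S$.

## VI. From Observation-Triggered to Decision-Triggered Issuance

The second mechanism of [1] replaces A4 by the following assumption.

- **A4′:** After the initial decision, a decision is issued only if it differs from the one in force.

The record $\tilde r_S(s)$ and the history $\tilde h_S(\alpha)$ are now obtained from $r_S(s)$ and $h_S(\alpha)$ by writing $\epsilon$ for each decision that equals the preceding one. The intruder sees $\pi_a(\tilde r_S(s))$, and opacity is defined with this flow.

In [1, Section VI], the estimate ranges over all decision-triggered supervisors with arbitrary event sets. On the flows that occur, this literal estimate equals $\mathcal E_R$. Indeed, any candidate execution with the observed flow gives a record. Conversely, a record with that flow never issues the same decision twice in a row. It is therefore produced under A4′ by a supervisor that observes all of $\Sigma$ and assigns to each prefix of the event string the decision then in force.

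The algorithm changes in one place. If $\gamma$ is the decision stored in a nonempty information state $\imath$, the edge labeled $\gamma$ from $(\imath,\sigma)$ now leads to $g(\imath,(\sigma,\epsilon))$. Rule (6) is then used with $d=\epsilon$ exactly when $\gamma'=\gamma$, which is the modified estimator of [1].

**Theorem 2.** *Under A1–A3 and A4′, and for arbitrary $\Sigma_o,\Sigma_c,\Sigma_a$, the modified algorithm is sound and complete for opacity as defined in [1, Section VI]. It has at most $K$ reachable observation-states.*

*Proof.* Omitting a repeated decision does not change the decision in force. The argument for (5) therefore applies to $\tilde r_S$ and $\tilde h_S$. So $S$ enforces opacity exactly when every $\tilde h_S(\alpha)$ lies outside the same language $B_R$.

In the modified graph, following $S$ along $\alpha$ leads to $z_\alpha=g(\{m_0\},\tilde h_S(\alpha))$. Proposition 2 covers histories with omitted decisions, so $S$ enforces opacity exactly when every $z_\alpha$ is safe. From here the proofs of Lemma 1 and Theorem 1, and the count of states, apply unchanged. ∎

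**Example 3 (Decision-Triggered Issuance).** In Example 2, the supervisor that always disables $v$ becomes a solution under A4′. Its history after $u$ is $(\epsilon,\{u\})(u,\epsilon)$, which is not in $B_R$.

## VII. Conclusion

When the policy is private and the decisions are overheard, the revealing histories form a regular language that is independent of the supervisor. Opacity enforcement is then a safety game on any monitor for this language. This proves the correctness of the algorithms of Cui et al., under free timing for observation-triggered issuance and under their literal definition for decision-triggered issuance. It also solves the fixed-alphabet version, for which their first algorithm is unsound. We leave open whether the additional exponential in the number of events is necessary for that version.
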